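# A PRIMAL-DUAL DYNAMICAL SYSTEM FOR THE LASSO CAN CONVERGE EXPONENTIALLY WITHOUT HAVING A RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hu and Fang obtained exponential error bounds for a continuous-time proximal ADMM and observed nearly straight logarithmic error curves on the LASSO. We ask whether such a curve must have an asymptotic slope, which we call its rate. It need not, at a degenerate solution. For every penalty parameter, dual step size and admissible pair of scalar proximal terms, we construct a strongly convex LASSO in seven variables whose trajectory from the origin converges exponentially but has no rate. We also construct an open set of data in five variables for which, at one knot of the regularization path, the support along suitable trajectories encodes any binary sequence. Both results also hold for the classical ADMM. For that algorithm and its flow we find the exact boundary: all trajectories of all LASSO problems with Hessian spectrum in $[\mu_1,\mu_2]\subset(0,+\infty)$ have a rate if and only if the penalty parameter lies outside $(\mu_1,\mu_2)$.

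**Keywords.** ADMM; Asymptotic rate; Heteroclinic cycle; LASSO; Primal-dual dynamical system; Support identification.

**2020 Mathematics Subject Classification.** 34C28, 34D05, 37N40, 90C25.

## 1. INTRODUCTION

Let $M$ be a matrix with $n$ linearly independent columns, let $c$ be a data vector, and let $\tau>0$. Consider the LASSO in separable form:

$$\min_{x,y}\ \tfrac12\|Mx-c\|^2+\tau\|y\|_1\quad s.t.\quad x-y=0. \tag{1.1}$$

It has a unique saddle point $u^*=(x^*,x^*,\lambda^*)$. Put $H=M^TM$ and $u=(x,y,\lambda)$. With proximal matrices $P=pI$ and $Q=qI$, the dynamical system of He, Hu and Fang [1] reads

$$\dot u=F(u):=\big(\tilde x-x,\ \tilde y-y,\ \gamma\rho(\tilde x-\tilde y)\big), \tag{1.2}$$

where

$$\tilde y=\frac{\mathcal S_\tau(qy+\rho x+\lambda)}{\rho+q},\qquad \tilde x=\big(H+(\rho+p)I\big)^{-1}(M^Tc+px+\rho\tilde y-\lambda),$$

and $\mathcal S_\tau$ is soft thresholding. The vector $\tilde y$ is the sparse estimate produced by the method. We call $p=q=0$, $\gamma=1$ the *classical parameters*. For them, the iteration $u(t+1)=u(t)+F(u(t))$ is the classical ADMM.

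The theorems of [1] bound $\|u(t)-u^*\|$ from above by a decaying exponential, and the experiments there report an approximately linear rate. This raises the question of whether a rate exists. Define

$$\underline\sigma=\liminf_{t\to+\infty}\frac{-\log\|u(t)-u^*\|}{t},\qquad \overline\sigma=\limsup_{t\to+\infty}\frac{-\log\|u(t)-u^*\|}{t}.$$

We say that the trajectory *has a rate* if $\underline\sigma=\overline\sigma$, the value $+\infty$ being allowed.

Earlier results are of two kinds. The first kind bounds $\underline\sigma$ from below. Deng and Yin [2] and Giselsson and Boyd [3] did this for ADMM under strong convexity, and Yuan et al. [4] did so under metric subregularity. Csetnek et al. [5] treated flows of nonexpansive operators.

The second kind computes the rate under a nondegeneracy condition. Boley [6] showed that ADMM for quadratic programs eventually becomes a linear recursion under uniqueness and strict complementarity. Demanet and Zhang [7] and Liang et al. [8] expressed local rates through principal angles. Without nondegeneracy, Fadili et al. [9] proved that the support eventually lies between that of the solution and an enlarged set. Recently, Kang and Yang [10] studied local limit dynamics of ADMM for semidefinite programs. To our knowledge, the existence of a rate at a degenerate LASSO solution has not been addressed.

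Our results are the following.

- For each choice of parameters in Assumption 2.1, there is a problem with $n=7$ for which $0<\underline\sigma<\overline\sigma$ from every initial point in a prescribed ball. The support alternates between two sets on intervals of geometrically growing length.
- One degenerate coordinate already suffices for chaotic supports, and for the absence of a rate, along suitable trajectories. This happens for an open set of data $(M,c)$ with $n=5$, at a suitable $\tau$.
- For the classical parameters, a rate is guaranteed on the class $0\prec\mu_1I\preccurlyeq H\preccurlyeq\mu_2I$ exactly when $\rho\notin(\mu_1,\mu_2)$. Thus it is not guaranteed for the worst-case optimal penalty $\rho=\sqrt{\mu_1\mu_2}$ of [3], however close $\mu_2/\mu_1>1$ is to $1$.

TABLE 1. Existence of a rate (tied indices are defined in Section 2)

| Tied indices | Parameters | Conclusion | Source |
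|---|---|---|---|
| none | any | every convergent trajectory has a rate | Remark 2.3 (known) |
| four | any | in one problem, no trajectory from a given ball has a rate | Theorem 4.2 |
| one | any | for an open set of data, some trajectories have no rate | Theorem 5.2 |
| any | classical, $H-\rho I$ semidefinite | every trajectory has a rate | Theorem 6.2 |

The main tool is a theorem that realizes a class of piecewise linear systems as the slow part of (1.2). Its proof is a singular perturbation argument in the style of [11, Chapter 11]. The two systems we realize use classical mechanisms. The first is Bowen's heteroclinic example of divergent time averages [12], made robust by symmetry as in [13]. The second is Shilnikov's saddle-focus loop [14] (see [15] for piecewise linear versions), which we treat by the crossing argument of [16]. We prove the convergence of all our examples directly.

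Throughout, $a_+=\max\{a,0\}$ is taken componentwise. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. The letters $K$ and $\alpha$ in estimates denote positive constants that are independent of the small parameter $\varepsilon$.

Section 2 describes the dynamics near $u^*$, and Section 3 proves the realization theorem. Sections 4 and 5 give the two constructions. Section 6 determines when a rate is guaranteed, and Section 7 concludes.

## 2. PRELIMINARIES

**Assumption 2.1.** One of the following methods is fixed:

(F) the flow (1.2), with $\rho>0$, $\gamma>0$, $p>-\rho$ and $q\ge0$;

(A) the classical ADMM, with $\rho>0$ and $t=0,1,2,\dots$.

Case (F) includes all scalar proximal matrices allowed by [1, Assumption 3.2]. Dividing $H,M^Tc,\tau,\lambda,p,q$ by $\rho$, we take $\rho=1$ in all proofs.

The optimality condition is $\lambda^*=M^Tc-Hx^*\in\tau\partial\|x^*\|_1$. Any $H\succ0$ and any pair with $\lambda^*\in\tau\partial\|x^*\|_1$ arise from the data

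$$M=H^{1/2},\qquad c=M^{-1}(Hx^*+\lambda^*). \tag{2.1}$$

**Definition 2.2.** An index $i$ is *active* if $x_i^*\ne0$, *inactive* if $|\lambda_i^*|<\tau$, and *tied* if $x_i^*=0$ and $|\lambda_i^*|=\tau$.

Changing the signs of columns of $M$, we assume that $\lambda_i^*=\tau$ at tied indices. Measure every variable from its value at $u^*$. Then $F(u)=(\tilde x-x,\tilde y-y,\gamma(\tilde x-\tilde y))$, where

$$z=qy+x+\lambda,\qquad \tilde y_i=\frac{\pi_i(z_i)}{1+q},\qquad (H+(1+p)I)\tilde x=px+\tilde y-\lambda. \tag{2.2}$$

Each $\pi_i$ is a shifted soft threshold, so it is nondecreasing and $1$-Lipschitz. On an open neighbourhood $U$ of the saddle point,

$$\pi_i(z_i)=z_i\ \text{ (active)},\qquad \pi_i(z_i)=0\ \text{ (inactive)},\qquad \pi_i(z_i)=(z_i)_+\ \text{ (tied)}. \tag{2.3}$$

We take for $U$ the largest such open set. In $U$, the support of the sparse estimate consists of the active indices and the tied indices with $z_i>0$. The *local system* is (2.2) with (2.3) used everywhere. It is positively homogeneous.

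For the classical parameters, put $v=x-\lambda$. The map $u\mapsto u^+=u+F(u)$ is then

$$v^+=\tfrac12\big(v+2\pi(z)-z\big),\qquad z^+=Rv^+,\qquad y^+=\pi(z), \tag{2.4}$$

where $R=(I-H)(I+H)^{-1}$.

**Remark 2.3.** Without tied indices the local system is linear. Every convergent trajectory then has a rate and an eventually constant support, as in [6, 8].

**Definition 2.4.** Let $V:\mathbb R^d\to\mathbb R^d$ be Lipschitz continuous and positively homogeneous. A *$\delta$-solution* of $\xi'=V(\xi)$ is a locally Lipschitz curve on $[0,+\infty)$ such that $\|\xi'-V(\xi)\|\le\delta\|\xi\|$ almost everywhere.

By Gronwall's inequality, on an interval of fixed length a $\delta$-solution has relative distance $O(\delta)$ from the exact solution with the same starting point.

## 3. REALIZATION OF SLOW DYNAMICS

A *cell* with curvature $\kappa$ and input $j\in\mathbb R$ is the one-coordinate local system with

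$$(\kappa+1+p)\tilde x=px+\tilde y-\lambda+j.$$

We write $F(u,j)$ for its vector field on $\mathbb R^3$. If $H_0=\operatorname{diag}(\kappa_i)$, then the local system for $H$ consists of $n$ cells coupled through

$$j=-(H-H_0)\tilde x. \tag{3.1}$$

Given $\sigma\in(0,1)$, we treat the two methods together as follows.

- In case (F), let $h=1$ and $\sigma_0=\sigma$. Let $\mathsf D$ be the derivative, or the upper right derivative when applied to norms.
- In case (A), let $h=1/(1-\sigma)$ and $\sigma_0=\log h$. Let $\mathsf Du(t)=(u(t+1)-u(t))/h$.

In both cases $\hat u(t)=e^{\sigma_0t}u(t)$ satisfies $\mathsf D\hat u=G(\hat u)$, where $G=F+\sigma I$.

Call a map $\mathcal G$ *contracting* if $I+h'\mathcal G$ is a strict contraction in some norm, for some $h'>0$ in case (F) and for $h'=h$ in case (A). In that norm, the equations $\mathsf D\theta_i=\mathcal G(\theta_i)+g_i$, $i=1,2$, imply

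$$\mathsf D\|\theta_1-\theta_2\|\le-\alpha\|\theta_1-\theta_2\|+\|g_1-g_2\|. \tag{3.2}$$

The next lemma shows that active and inactive cells can be tuned to the same decay rate, and that they then respond to an input with opposite signs.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds. For every sufficiently small $\sigma>0$ there are $\kappa_\pm>0$ with the following properties.*

(i) *The active cell with curvature $\kappa_+$ and the inactive cell with curvature $\kappa_-$ have linear coordinates $(\xi,\phi)\in\mathbb R\times\mathbb R^2$ in which*

$$G(u,j)=(r_\pm j,\ \Lambda_\pm\phi+jb_\pm),\qquad r_+>0>r_-.$$

*Here $\Lambda_\pm$ are contracting, and $\tilde x-\xi$ is a linear function of $(\phi,j)$.*

(ii) *For the tied cell with curvature $1$, the map $G(\cdot,j)$ is contracting, uniformly in $j$. At its zero $\theta^*(j)$, the variable $z$ has the sign of $j$, and $\tilde x=\chi_0j+\chi_1j_+$ with $\chi_1>0$.*

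*For the classical parameters, every $\sigma\in(0,1/2)$ is allowed, and $\kappa_+=1/\kappa_-=\sigma/(1-\sigma)$.*

*Proof.* (i) Let $s$ be the Laplace variable, and put $m=s/(s+1)$ and $k=1+\gamma/s$. Eliminating $x,y,\lambda$ gives

$$(\kappa+pm)\tilde x+k(\tilde x-\tilde y)=j.$$

In an active cell $(k+qm)\tilde y=(k-m)\tilde x$, and in an inactive cell $\tilde y=0$. The transfer function from $j$ to $\tilde x$ is therefore $1/(\kappa+\psi_\pm(s))$, where

$$\psi_+=pm+\frac{(1+q)km}{k+qm}=(1+p+q)s+O(s^2),\qquad \psi_-=pm+k=\frac\gamma s+O(1).$$

Set $\kappa_\pm=-\psi_\pm(-\sigma)$. For small $\sigma$ these numbers are positive, and $-\sigma$ is a pole with residue $r_\pm=1/\psi_\pm'(-\sigma)$ of the stated sign.

As $\sigma\to0$ we have $\kappa_+\to0$ and $\kappa_-\to+\infty$. The limiting characteristic polynomials are proportional to

$$s\big[(1+p)(1+q)s^2+(1+p+q)((1+\gamma)s+\gamma)\big]\quad\text{and}\quad s(s+1)^2.$$

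Their nonzero roots lie in the open left half-plane. So, for small $\sigma$, the eigenvalue $-\sigma$ is simple and the other two have real parts below $-\sigma$. Since $r_\pm\neq0$, its eigenvector can be normalized by $\tilde x=1$. The spectral decomposition gives (i).

(ii) Take two states with the same input, and let each letter denote the difference of its two values. Put $\dot x=\tilde x-x$, $\dot y=\tilde y-y$ and $r=\tilde x-\tilde y$. Since $\pi$ is nondecreasing and $1$-Lipschitz,

$$\tilde x+p\dot x+\lambda+r=0,\qquad \tilde y(\lambda+r-\dot x-q\dot y)\ge0.$$

It follows that

$$(2+p)x\dot x+qy\dot y+\lambda r\le(\tilde x+r)\dot x-\tilde x^2-r^2-(2+p)\dot x^2.$$

Adding $\frac14y\dot y\le\frac14(\tilde x^2+r^2)-\frac18y^2$, we obtain

$$(2+p)x\dot x+(q+\tfrac14)y\dot y+\lambda r\le-\tfrac14(\tilde x^2+r^2)-(1+p)\dot x^2-\tfrac18y^2.$$

The right side is at most $-\alpha\|u\|^2$, because $x$ and $\lambda$ are linear combinations of $\tilde x,r,\dot x$. Thus the Lipschitz map $-F(\cdot,j)$ is strongly monotone for the inner product with weights $(2+p,q+\frac14,1/\gamma)$. Hence $G(\cdot,j)$ is contracting for small $\sigma$.

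Its zero is positively homogeneous in $j$ and continuous in $\sigma$. At $\sigma=0$ we have $\theta^*(1)=(1,1,0)$ and $\theta^*(-1)=(0,0,-1)$, with $\tilde x=1$ and $\tilde x=0$ respectively. This gives (ii).

Finally, take the classical parameters and $0<\sigma<1/2$. Then $\psi_+=m$ and $\psi_-=k$, which gives $\kappa_\pm$ and the signs of $r_\pm$. By (2.4), the map $u\mapsto u^+$ has eigenvalues $1-\sigma,0,0$ in both linear cells. In the tied cell it is

$$z^+=j,\qquad v^+=\tfrac12(v+|z|),\qquad y^+=z_+,$$

which is $\frac12$-Lipschitz in the norm $3|z|+|v|+|y|$. The contraction claims follow from $u+G/(1-\sigma)=u^+/(1-\sigma)$. At the zero of $G$ we have $z=j/(1-\sigma)$ and $\tilde x=\frac12\big(j+|j|/(1-2\sigma)\big)$. □

Fix such a $\sigma$. We shall realize all systems of the form

$$\xi'=V(\xi):=J^{-1}\big(S\xi+C^T(C\xi)_+\big), \tag{3.3}$$

where $J,S\in\mathbb R^{d\times d}$ are symmetric, $J$ is invertible, and $C\in\mathbb R^{d'\times d}$. These are gradient systems for a metric $J$ that may be indefinite.

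**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and let $V$ be given by (3.3). There exist*

- *types for $n=d+d'$ indices, exactly the last $d'$ being tied,*
- *symmetric matrices $H_\varepsilon=H_0+O(\varepsilon)$, where $H_0$ is diagonal with entries in $\{\kappa_+,\kappa_-,1\}$,*
- *a linear surjection $\Xi:\mathbb R^{3n}\to\mathbb R^d$,*

*with the following property. Let $\delta>0$, let $\mathcal K$ be a compact set on which $\Xi\ne0$, and let $\varepsilon>0$ be small enough. Let $u$ solve the local system for a symmetric $H$ with $\|H-H_\varepsilon\|\le\varepsilon^4$, with $u(0)\in\mathcal K$. For $t\ge t_\varepsilon:=\lceil1/\varepsilon\rceil$ define*

$$s=h\varepsilon^2(t-t_\varepsilon),\qquad \xi(s)=e^{\sigma_0t}\,\Xi u(t),$$

*interpolating linearly in case (A). Then:*

(i) *$\xi$ is a $\delta$-solution of (3.3), and $\|\xi(0)-\Xi u(0)\|\le\delta$.*

(ii) *$\|u(t)\|\asymp e^{-\sigma_0t}\|\xi(s)\|$.*

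(iii) *If $|(C\xi(s))_i|\ge\delta\|\xi(s)\|$, then $z_{d+i}(t)$ has the sign of $(C\xi(s))_i$.*

(iv) *The local system contracts distances exponentially, in a norm and at a rate independent of $\varepsilon$. For all $t\ge0$, $u(t)$ is within $O(\varepsilon)$ of the trajectory for $H_0$ with the same initial point.*

*Proof.* A linear change of variables preserves the form (3.3) and acts on $J$ by congruence. By Sylvester's law of inertia, we may assume that $J^{-1}=\chi_1\operatorname{diag}(r_1,\dots,r_d)$ with $r_i\in\{r_+,r_-\}$. If $J$ is diagonal, a diagonal change suffices.

Declare $i\le d$ active with $\kappa_i=\kappa_+$ if $r_i=r_+$, and inactive with $\kappa_i=\kappa_-$ otherwise. Set

$$H_\varepsilon=\begin{pmatrix}\operatorname{diag}(\kappa_i)+\varepsilon^2(\chi_0C^TC-\chi_1S)&-\varepsilon C^T\\-\varepsilon C&I\end{pmatrix}. \tag{3.4}$$

Let $\Xi$ collect the $\xi$-coordinates of the first $d$ cells.

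By Lemma 3.1, the uncoupled system for $H_0$ contracts distances exponentially in a sum of norms on the cells. Replacing $H_0$ by $H$ adds to $F$ a map that vanishes at $0$ and has Lipschitz constant $O(\varepsilon)$. This proves (iv).

We now work with $\hat u$ as a function of $t$. Write $(\xi,\phi)$ for the state of its first $d$ cells and $\varepsilon\theta$ for the state of its tied cells. The subscripts $\mathrm{I}$ and $\mathrm{II}$ refer to these two groups. Using the contraction norms, put

$$E=\|\theta-\theta^*(C\xi)\|+K_1\|\phi\|,\qquad N=\|\xi\|+E,$$

where $\theta^*$ acts componentwise and $K_1$ is a large constant.

Clearly $\tilde x=O(N)$. By (3.1) and (3.4), it follows in turn that $j_{\mathrm{II}}=O(\varepsilon N)$, $\tilde x_{\mathrm{II}}=O(\varepsilon N)$ and $j_{\mathrm I}=O(\varepsilon^2N)$. Lemma 3.1 and homogeneity then give

$$\tilde x_{\mathrm I}=\xi+O(\|\phi\|+\varepsilon^2N),\qquad j_{\mathrm{II}}/\varepsilon=C\xi+O(\|\phi\|+\varepsilon^2N),$$

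$$\tilde x_{\mathrm{II}}/\varepsilon=\chi_0C\xi+\chi_1(C\xi)_++O(E+\varepsilon^2N).$$

Substitute these into (3.1) and use $\mathsf D\xi_i=r_ij_i$. The terms with $\chi_0$ cancel, and

$$\mathsf D\xi=\varepsilon^2\big(V(\xi)+O(E+\varepsilon^2N)\big). \tag{3.5}$$

In particular, $\theta^*(C\xi)$ moves with speed $O(\varepsilon^2N)$. By (3.2),

$$\mathsf D\|\phi\|\le-\alpha\|\phi\|+K\varepsilon^2N,$$

$$\mathsf D\|\theta-\theta^*(C\xi)\|\le-\alpha\|\theta-\theta^*(C\xi)\|+K\|\phi\|+K\varepsilon^2N.$$

With $K_1$ large, this gives $\mathsf DE\le-\frac\alpha2E+O(\varepsilon^2N)$. Hence there is $K_2$ such that, for small $\varepsilon$,

$$\mathsf D(E-\vartheta\|\xi\|)\le-\tfrac\alpha4(E-\vartheta\|\xi\|)\qquad\text{whenever }K_2\varepsilon^2\le\vartheta\le1. \tag{3.6}$$

Initially $E=O(1/\varepsilon)$. So (3.6) gives $E\le K_2\varepsilon^2\|\xi\|+O(\varepsilon^{-1}e^{-\alpha t/4})$. By (3.5), $\xi$ changes by $O(\varepsilon)$ on $[0,t_\varepsilon]$. Since $\Xi\neq0$ on $\mathcal K$, we have

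$$E\le2K_2\varepsilon^2\|\xi\| \tag{3.7}$$

at $t=t_\varepsilon$. By (3.6), this inequality holds at all later times.

Statement (i) follows from (3.5) and (3.7), since interpolation adds only a relative error $O(\varepsilon^2)$. Statement (ii) follows from (3.7). Finally, $\hat z_{d+i}/\varepsilon$ differs by $O(\varepsilon^2\|\xi\|)$ from the value of $z$ at $\theta^*((C\xi)_i)$, so Lemma 3.1(ii) gives (iii). □

**Remark 3.3.** By (ii),

$$\underline\sigma=\sigma_0-h\varepsilon^2\limsup_{s\to+\infty}\frac{\log\|\xi(s)\|}s,\qquad \overline\sigma=\sigma_0-h\varepsilon^2\liminf_{s\to+\infty}\frac{\log\|\xi(s)\|}s.$$

Both numbers are finite by (i) and positive by (iv).

## 4. EXPONENTIAL CONVERGENCE WITHOUT A RATE

For $\xi=(w,a,b)$, take $J=\operatorname{diag}(1,-2,-\frac13)$, $S=\operatorname{diag}(-3,0,-\frac23)$ and

$$C\xi=\big(\sqrt2(-w-a),\ \sqrt2(-w+a),\ w+b,\ w-b\big).$$

With $\operatorname{sat}(w,a)=\frac12(|w+a|-|w-a|)$, the system (3.3) becomes

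$$\begin{cases}w'=-2\max\{|w|,|a|\}+\max\{|w|,|b|\},\\ a'=-a+\operatorname{sat}(w,a),\\ b'=-b-3\operatorname{sat}(w,b).\end{cases} \tag{4.1}$$

Call an interval a *phase* if $\max\{|a|,|b|\}\le|w|/2$ on it. During a phase,

$$V(\xi)=(-w,\,0,\,-4b)\ \text{ if }w>0,\qquad V(\xi)=(w,\,-2a,\,2b)\ \text{ if }w<0. \tag{4.2}$$

**Lemma 4.1.** *For every $K>0$ there are $\delta,\beta_0>0$ with the following property. Let $\xi$ be a $\delta$-solution of (4.1) such that:*

(a) *$0<|a(0)|,|b(0)|\le\beta_0|w(0)|$;*

(b) *$|a'|\le K|a|$ and $|b'|\le K|b|$;*

(c) *over any phase of length $l$, the increments of $\log|a|$ and $\log|b|$ differ from those prescribed by (4.2) by at most $\delta(1+l)$.*

*Then $[0,+\infty)$ splits into phases of finite lengths $l_0,l_1,\dots$, separated by gaps of length $28$. The sign of $w$ alternates between them, and $l_{m+1}\ge2.9\,l_m>0$. Moreover,*

$$\liminf_{s\to+\infty}\frac{\log\|\xi(s)\|}s\le-\frac14,\qquad \limsup_{s\to+\infty}\frac{\log\|\xi(s)\|}s\ge\frac14.$$

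*Proof.* We first study exact solutions in two invariant planes. Let $[\varrho]$ denote the projection of $\varrho$ onto $[-1,1]$. In the plane $b=0$, the ratio $\varrho=w/|a|$ satisfies

$$\varrho'=-2\max\{|\varrho|,1\}+|\varrho|+\varrho-\varrho[\varrho]\le-1.$$

In the plane $a=0$, the ratio $\varrho=-w/|b|$ satisfies

$$\varrho'=2|\varrho|-\max\{|\varrho|,1\}+\varrho-3\varrho[\varrho]\le-\tfrac14.$$

In either plane, $\varrho(0)=2$ therefore implies $\varrho(28)\le-5$.

When $w>0$, call $|a/w|$ the rising ratio and $|b/w|$ the falling ratio. When $w<0$, exchange the names. By (4.2) and (c), their logarithms change over a phase of length $l$ by $l$ and $-3l$ respectively, up to $O(\delta(1+l))$.

Suppose that a phase starts with rising ratio $\beta\in(0,\beta_0]$ and falling ratio at most $1/4$. For small $\delta$, the rising ratio reaches $1/2$ in finite time, while the falling ratio stays below $1/2$. End the phase at that time. Its length satisfies $1.01\,l\ge\log(1/\beta)-1$, and the falling ratio is then at most $e^{-2.99l}$.

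If $\delta$ and $\beta_0$ are small, $\xi$ stays close to one of the two planar solutions for the next $28$ units of time. After that, $w$ has changed sign and the new falling ratio is at most $1/4$. By (b), the new rising ratio $\beta'$ satisfies

$$0<\beta'\le K'e^{-2.99l},$$

where $K'$ depends only on $K$. For small $\beta_0$, it follows that $\beta'\le\beta_0$ and that the next phase has length at least $2.9\,l$. Induction gives the decomposition.

Put $\Sigma_m=l_0+\dots+l_{m-1}$, so that $\Sigma_m\le l_m/1.9$. Phase $m$ ends at time $l_m+\Sigma_m+28m$. At that time, by (4.2),

$$\pm\log\|\xi\|\ge l_m-\Sigma_m-O(\delta l_m)-O(m+1),$$

where the sign alternates with $m$. Since $(l_m-\Sigma_m)/(l_m+\Sigma_m)\ge9/29>1/4$, the result follows. □

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, and let $R_0>0$. There is a problem (1.1) with an invertible $M\in\mathbb R^{7\times7}$ such that every trajectory starting within distance $R_0$ of the origin satisfies*

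$$0<\underline\sigma<\overline\sigma<+\infty.$$

*After an initial transient, the support of $\tilde y(t)$ equals $\{1,4,5\}$ and $\{1,6,7\}$ alternately, on intervals whose lengths grow at least geometrically and which are separated by gaps of bounded length.*

*Proof.* Let $H_\varepsilon$ be the matrix (3.4) for the system (4.1). Index $1$ is active, indices $2,3$ are inactive, and indices $4,\dots,7$ are tied. The variables $w,a,b$ are fixed multiples of the $\xi$-coordinates of cells $1,2,3$. Define the data by (2.1), with $H=H_\varepsilon$, $\tau=1$ and

$$x^*=(X,0,\dots,0),\qquad \lambda^*=(1,\beta,\beta,1,1,1,1).$$

We shall choose $X$ large, then $\beta>0$ small, and then $\varepsilon$ small. It suffices to treat initial points within distance $\varepsilon$ of the origin, because multiplying $(c,\tau)$ and the initial point by a positive number multiplies the trajectory by that number.

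*Step 1: entering $U$.* First let $\varepsilon=0$ and start at the origin. The coordinates then evolve independently.

The four tied cells have the same trajectory. It converges to equilibrium, since the contraction estimates in Lemma 3.1(ii) use only that $\pi$ is nondecreasing and $1$-Lipschitz.

In cell $1$, soft thresholding differs from its active branch by at most $2$. Its deviation from equilibrium is therefore $-X\omega(t)+O(1)$, uniformly in $t$ and $X$, where $\omega$ is the decaying trajectory of the linear active cell from $(1,1,0)$. The active branch applies whenever the deviation of $z_1$ exceeds $-(1+q)X$.

Cells $2$ and $3$ start with deviation $-\beta(0,0,1)$. For small $\beta$, they remain strictly inside the inactive branch.

Consequently there is an integer $t_1$, independent of large $X$ and small $\beta$, after which the trajectory lies in a compact subset of $U$.

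In the active cell $F((1,1,0),\kappa_+)=0$, and in the inactive cell $F((0,0,1),1)=0$. By Lemma 3.1(i), these two vectors have the nonzero $\xi$-coordinates $r_+\kappa_+/\sigma$ and $r_-/\sigma$. So at time $t_1$ we have $w\neq0$ for large $X$, while $a$ and $b$ are nonzero multiples of $\beta$.

Now let $\varepsilon>0$ be small, and start within distance $\varepsilon$ of the origin. The state at time $t_1$ changes by $O(\varepsilon)$. By Theorem 3.2(iv), the local trajectory from this state stays in $U$, so it is the true trajectory. Reset $t_1$ to $0$ and apply Theorem 3.2. In the notation of its proof, $\theta_4-\theta_5$ and $\theta_6-\theta_7$ are initially $O(1)$.

*Step 2: condition (b).* Both $S$ and $C^TC$ are diagonal. By (3.4), $j_4-j_5$ is a constant multiple of $\varepsilon\tilde x_2$, and $j_2$ is a constant linear combination of $\varepsilon^2\tilde x_2$ and $\varepsilon(\tilde x_4-\tilde x_5)$. Put

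$$\Theta=(\phi_2,\theta_4-\theta_5),\qquad E'=\|\theta_4-\theta_5\|+K_1\|\phi_2\|.$$

The cell equations give

$$\tilde x_2=O(|a|+\|\phi_2\|+|j_2|),\qquad \tilde x_4-\tilde x_5=O\big(\varepsilon(E'+|\tilde x_2|)\big).$$

Hence $j_2=O(\varepsilon^2(|a|+E'))$. By (3.2), with $K_1$ large,

$$|\mathsf Da|\le K\varepsilon^2(|a|+E'),\qquad \mathsf DE'\le-\alpha E'+K|a|.$$

Let $K_3=4K/\alpha$. For $\vartheta\in\{K_3,2K_3\}$ and small $\varepsilon$,

$$\mathsf D(E'-\vartheta|a|)\le-\tfrac\alpha2(E'-\vartheta|a|).$$

Initially $E'=O(1)$, and $a$ changes by $O(\varepsilon)$ on $[0,t_\varepsilon]$. As in the proof of (3.7), we conclude that

$$E'\le2K_3|a|\qquad(t\ge t_\varepsilon). \tag{4.3}$$

The same argument applies to $b$. This proves (b) with a constant independent of $X$, $\beta$ and $\varepsilon$. That constant determines $\delta$ and $\beta_0$ in Lemma 4.1, and (a) holds once $\beta$ and then $\varepsilon$ are small.

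*Step 3: condition (c).* During a phase, cells $4$ and $5$ stay on the same linear branch by Theorem 3.2(iii). So $(a,\Theta)$ solves an autonomous linear system

$$\mathsf D(a,\Theta)=\big(A_0+\varepsilon^2A_1+O(\varepsilon^4)\big)(a,\Theta).$$

The first row of $A_0$ vanishes. Its $\Theta$-block is block triangular with contracting diagonal blocks. Thus $0$ is a simple eigenvalue of $A_0$, with left eigenvector $(1,0)$. In its right eigenvector, $\phi_2=0$ and $\theta_4-\theta_5$ is the difference of the corresponding values of $\theta^*$.

The perturbed eigenvalue is $\varepsilon^2\mu+O(\varepsilon^4)$, where $\mu$ is obtained by substituting this right eigenvector into the equation for $a$. This is the substitution that produced $V$ in (3.5). Hence $\mu$ is the coefficient of $a$ in (4.2).

The perturbed left eigenvector is $(1,O(\varepsilon^2))$. By (4.3), the corresponding modal coordinate equals $a(1+O(\varepsilon^2))$, and it evolves exactly exponentially during the phase. This proves (c) for $a$, and the proof for $b$ is identical.

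Lemma 4.1 and Remark 3.3 now give $0<\underline\sigma<\overline\sigma<+\infty$. By Theorem 3.2(iii), the support is $\{1,6,7\}$ in phases with $w>0$ and $\{1,4,5\}$ in phases with $w<0$. □

**Remark 4.3.** In this example the support of $x^*$ is $\{1\}$. Yet at the end of each late phase, an incorrect support has remained unchanged for more than half of the elapsed time. The example satisfies Case 1 in [1, Table 1]. Since $H\succ0$, it can also be written as an elastic net problem with any sufficiently small ridge weight.

## 5. CHAOTIC SUPPORTS AT A SINGLE TIED INDEX

The preceding example uses a symmetric matrix pattern and four ties. We now remove both features. On $\mathbb R^4$ consider

$$\xi'=L\xi+\omega^2(C\xi)_+\,e, \tag{5.1}$$

where $\omega>0$ and

$$L\xi=(\xi_2,\ 2\xi_2-2\xi_1,\ -2\xi_3,\ 0),\qquad C\xi=\xi_1+\xi_3-\xi_4,\qquad e=\tfrac18(-1,-4,2,1).$$

This system has the form (3.3). Indeed, for

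$$J=\omega^{-2}\operatorname{diag}\left(\frac45\begin{pmatrix}6&-4\\-4&1\end{pmatrix},\ 4,\ -8\right),$$

the matrix $S=JL$ is symmetric and $\omega^2Je=C^T$.

**Lemma 5.1.** *There are $\omega,\delta>0$, $T>6$ and a segment $\mathcal I\subset\mathbb R^4\setminus\{0\}$ with the following property. Suppose that to each point of $\mathcal I$ is assigned a $\delta$-solution of (5.1) starting within distance $\delta$ of that point, continuously for locally uniform convergence. Then, for every sequence $(i_m)\in\{0,1\}^{\mathbb N}$, one of these curves has times $s_0<s_1<\cdots$ such that:*

(a) *$|s_{m+1}-s_m-T-2\pi i_m|<1$;*

(b) *$C\xi\ge\delta\|\xi\|$ on a subinterval of $[s_m,s_m+\frac12]$ of length $\delta$, and $C\xi\le-\delta\|\xi\|$ on $[s_m+1,s_{m+1}-1]$.*

*If $(i_m)$ consists of alternating blocks of zeros and ones of lengths $1!,2!,3!,\dots$, then $s^{-1}\log\|\xi(s)\|$ has no limit.*

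*Proof. Step 1: passage through $C\xi>0$.* Since $Ce=0$ and $CLe=-1$, we have $(C\xi)'=CL\xi$. Start at a point $\xi_0$ with $C\xi_0=0$ and $CL\xi_0>0$. In the variables $\varsigma=\omega s$ and $Z=\omega C\xi$,

$$\frac{d\xi}{d\varsigma}=Ze+\frac{L\xi}\omega,\qquad \frac{dZ}{d\varsigma}=CL\xi.$$

As $\omega\to+\infty$, $Z$ converges to $(CL\xi_0)\sin\varsigma$. The solution therefore returns transversally to $C\xi=0$ after time $(\pi+o(1))/\omega$. Its exit point converges, locally uniformly in $\xi_0$, to

$$\mathcal R\xi_0=\xi_0+2(CL\xi_0)e.$$

Parametrize the points with $C\xi=0$ and $\xi_4=1$ by

$$\Pi(a,b)=(1-b,\ 4+4a+2b,\ b,\ 1).$$

Then $CL\,\Pi(a,b)=4+4a$, and

$$\mathcal R\,\Pi(a,b)=(-a-b,\ 2b,\ 2+2a+b,\ 2+a). \tag{5.2}$$

*Step 2: passage through $C\xi<0$.* The first two equations of $\xi'=L\xi$ have the solution

$$\Gamma(s)=\exp(s)\,(\cos s+3\sin s,\ 4\cos s+2\sin s).$$

It satisfies $\Gamma(0)=(1,4)$. Also $\Gamma_1<1$ for $s<0$, because $\Gamma_1\le\exp(s)$ on $[-\pi,0]$ and $\Gamma_1\le\sqrt{10}\exp(-\pi)$ at earlier times.

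Choose a small $\vartheta_0\in(0,\frac12)$. For $|\vartheta-1|\le\vartheta_0$, the function $\vartheta\Gamma_1$ first reaches $1$ transversally, at a time $s_\vartheta\in(-\frac12,\frac12)$ that decreases strictly with $\vartheta$. Its slope there is $(\Gamma_2/\Gamma_1)(s_\vartheta)$. The ratio $\varrho=\Gamma_2/\Gamma_1$ satisfies $\varrho'=-1-(\varrho-1)^2<0$. So the slope is below $4$ for $\vartheta=1-\vartheta_0$ and above $4$ for $\vartheta=1+\vartheta_0$.

Choose a large $T$ for which $\Gamma(-T)$ lies on the positive first axis. For $i=0,1$, write $T_i=T+2\pi i$ and $\Gamma(-T_i)=(\varrho_i,0)$. Put

$$r=3\varrho_0\asymp\exp(-T),\qquad I_i=-2\varrho_i\,[1-\vartheta_0,1+\vartheta_0]\subset(-r,0).$$

Let $a=-2\varrho_i\vartheta\in I_i$ and $|b|\le r^{3/2}$. Follow $\xi'=L\xi$ from the point (5.2). Then

$$\frac{C\xi(s)}{2+a}=\vartheta\Gamma_1(s-T_i)+O\big(r^{1/2}\exp(s-T_i)\big)+(1+O(r))\exp(-2s)-1,$$

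and the derivative has the corresponding expansion. For large $T$, this function leaves zero transversally at $s=0$ and stays negative until a transversal zero near $T_i+s_\vartheta$.

Write the point reached as $g\,\Pi(a',b')$. Then $g=2+a$ and $b'=O(r^2)$, while $4+4a'$ is close to $(\Gamma_2/\Gamma_1)(s_\vartheta)$. For large $T$, the return therefore has the following properties on $I_i\times[-r^{3/2},r^{3/2}]$:

(R1) its duration differs from $T_i$ by less than $1$, and $2-r<g<2$ and $|b'|<r^{3/2}$;

(R2) $a'<-r$ when $a$ is one endpoint of $I_i$, and $a'>r$ when $a$ is the other.

We also take $T$ so large that

$$\frac{\log(2-r)}{T_0+1}>\frac{\log2}{T_1-1}. \tag{5.3}$$

The inequalities in (R1) and (R2) are strict, the rectangles are compact, and all crossings are transversal. By Step 1, these properties hold for (5.1) with some fixed large $\omega$. By Gronwall's inequality, they hold for all $\delta$-solutions when $\delta$ is small, and so do the sign conditions in (b).

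Near a crossing, $(C\xi)'=CL\xi+O(\delta\|\xi\|)$ has a fixed sign. Hence crossing times vary continuously in a continuous family of $\delta$-solutions.

*Step 3: prescribing the sequence.* Let $\mathcal I=\{\exp(-s_*L)\Pi(a,0):|a|\le2r\}$, with $s_*>0$ small. Denote the successive upward crossings of $C\xi=0$ by $s_m$, and write $\xi(s_m)=\xi_4(s_m)\Pi(a_m,b_m)$.

Call a compact subsegment of $\mathcal I$ *$m$-crossing* if, on it, $(a_m,b_m)$ is defined and continuous, $|b_m|\le r^{3/2}$, and the range of $a_m$ contains $[-r,r]$. For small $\delta$, the segment $\mathcal I$ is $0$-crossing.

Every $m$-crossing segment has a subsegment that $a_m$ maps onto $I_{i_m}$, with endpoints going to endpoints. By (R1), (R2) and homogeneity, that subsegment is $(m+1)$-crossing. A point in the intersection of these nested segments gives (a) and (b).

Finally, $\|\xi(s_m)\|\asymp\xi_4(s_m)$. By (R1), the mean growth rate of $\log\xi_4$ over a return with symbol $0$ is at least the left side of (5.3). Over a return with symbol $1$, it is at most the right side. For blocks of factorial length, the last completed block occupies a fraction of the elapsed time that tends to $1$. So there is no limit. □

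**Theorem 5.2.** *Suppose that Assumption 2.1 holds. There are a nonempty open set $\mathcal O$ of data $(M,c)\in\mathbb R^{5\times5}\times\mathbb R^5$, with $M$ invertible, and constants $\Delta>0$, $\Delta_0>3\Delta$ and $\Delta_1>\Delta_0+3\Delta$, with the following property. For each $(M,c)\in\mathcal O$ there is $\tau>0$ such that:*

(i) *Index $5$ is the only tied index.*

(ii) *For every $(i_m)\in\{0,1\}^{\mathbb N}$ there are an exponentially convergent trajectory, starting as close to $u^*$ as desired, and times $t_m$ with*

$$|t_{m+1}-t_m-\Delta_{i_m}|\le\Delta.$$

*Index $5$ belongs to the support of $\tilde y(t)$ at each $t_m$, and does not belong to it on $[t_m+\Delta,t_{m+1}-\Delta]$.*

(iii) *Some of these trajectories have no rate.*

*Proof.* Apply Theorem 3.2 to (5.1), with $\omega$ and $\delta$ from Lemma 5.1. Take for $\mathcal K$ a segment that $\Xi$ maps bijectively onto $\mathcal I$, and fix a small $\varepsilon$.

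Define data by (2.1) with $H=H_\varepsilon$ and $\tau=1$. Take $x_i^*=\lambda_i^*=1$ at active indices, $x_i^*=\lambda_i^*=0$ at inactive indices, and $(x_5^*,\lambda_5^*)=(0,1)$.

Let $\mathcal A$ be the active set. For nearby data we have $\|H-H_\varepsilon\|<\varepsilon^4$. Consider the vector supported on $\mathcal A$ with

$$x_{\mathcal A}(\tau)=H_{\mathcal{AA}}^{-1}\big((M^Tc)_{\mathcal A}-\tau\mathbf 1\big),$$

and put $\lambda(\tau)=M^Tc-Hx(\tau)$. The function $\lambda_5(\tau)-\tau$ is affine with slope $-1+O(\varepsilon)$, so it has a zero close to $1$. The other optimality inequalities remain strict there. This defines $\mathcal O$ and proves (i). The chosen $\tau$ is the knot at which the fifth variable enters the regularization path.

By homogeneity and Theorem 3.2(iv), small positive multiples of the local trajectories from $\mathcal K$ stay in $U$. They are therefore true trajectories, and they converge exponentially.

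Apply Lemma 5.1 to the curves $\xi$ given by Theorem 3.2. Choose $t_m$ to correspond to a point of the first subinterval in Lemma 5.1(b). In case (A) it can be an integer, since $h\varepsilon^2<\delta$. Theorem 3.2(iii) gives (ii) with

$$\Delta=\frac2{h\varepsilon^2},\qquad \Delta_i=\frac{T+2\pi i}{h\varepsilon^2}.$$

Statement (iii) follows from the last assertion of Lemma 5.1 and Remark 3.3. □

## 6. EXISTENCE OF A RATE

Both constructions use an indefinite metric $J$. For the classical parameters, we show that a rate exists whenever the matrix $R$ in (2.4) is semidefinite. The argument uses the familiar monotonicity of Rayleigh quotients along gradient flows and nonlinear power iterations (compare [17]).

**Lemma 6.1.** *Suppose that a vector function $w$ decays with rate $\alpha\in(0,+\infty]$. Let $\dot v=-\beta v+O(\|w\|)$, or $v(t+1)=e^{-\beta}v(t)+O(\|w(t)\|)$, where $\beta>0$. Then $(w,v)$ has a rate, equal to $\alpha$ or $\beta$.*

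*Proof.* If $\alpha\le\beta$, variation of constants gives $v=O(e^{-\alpha't})$ for every $\alpha'<\alpha$. If $\alpha>\beta$, then $e^{\beta t}v(t)$ converges. A nonzero limit gives the rate $\beta$. If the limit is zero, integrating or summing from $+\infty$ again gives $v=O(e^{-\alpha't})$ for every $\alpha'<\alpha$. □

**Theorem 6.2.** *Let $0<\mu_1<\mu_2$ and $\rho>0$. Consider the classical ADMM, or the flow (1.2) with the classical parameters. The following statements are equivalent:*

(i) *In every dimension, every trajectory of every problem (1.1) with $\mu_1I\preccurlyeq M^TM\preccurlyeq\mu_2I$ has a rate.*

(ii) *$\rho\le\mu_1$ or $\rho\ge\mu_2$.*

*Under (ii), each problem has only finitely many possible rates. If (ii) fails, the problems in Theorems 4.2 and 5.2 can be chosen in this class.*

*Proof.* Suppose that $\mu_1<\rho<\mu_2$. By Lemma 3.1, $\kappa_\pm\to1$ as $\sigma\uparrow1/2$. Choose $\sigma$ with $\rho\kappa_\pm\in(\mu_1,\mu_2)$. For small $\varepsilon$, the spectrum of $\rho H_\varepsilon$ lies in $(\mu_1,\mu_2)$. This proves the last assertion, and (i) fails.

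Now suppose that (ii) holds. Then $R=\iota W^2$, where $\iota\in\{1,-1\}$, $W\succcurlyeq0$ and $\|W\|<1$. Put

$$\eta=z-Rv,\qquad \zeta=Wv,\qquad\text{so that}\qquad z=\iota W\zeta+\eta.$$

By (2.4), $\dot\eta=-\eta$ for the flow, and $\eta=0$ after one step of ADMM. The map $2\pi-I$ is nonexpansive, so

$$\|v^+\|\le\tfrac12(1+\|R\|)\|v\|+\tfrac12\|\eta\|.$$

Thus every trajectory converges exponentially and eventually stays in $U$.

For the local system, $2\pi-I=\nabla\varphi$, where $\varphi$ is piecewise quadratic, positively homogeneous of degree two, and has a $1$-Lipschitz gradient. The function

$$\Phi(\zeta)=\tfrac14\|\zeta\|^2+\tfrac\iota2\varphi(\iota W\zeta)$$

is therefore strongly convex, and (2.4) gives

$$Wv^+=\nabla\Phi(\zeta)+O(\|\eta\|).$$

Since $\nabla\Phi$ has finitely many linear pieces, only finitely many numbers $\nu$ satisfy $\nabla\Phi(\theta)=\nu\theta$ for some $\theta\neq0$. Call them eigenvalues. They are positive. When $\zeta\ne0$, write $\theta=\zeta/\|\zeta\|$.

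*ADMM.* Eventually $\zeta_{t+1}=\nabla\Phi(\zeta_t)$. From then on, $\zeta$ is either identically zero or never zero. In the second case, Euler's identity and convexity give

$$2\Phi(\theta_t)\le\|\nabla\Phi(\theta_t)\|=\langle\nabla\Phi(\theta_t),\theta_{t+1}\rangle\le\Phi(\theta_t)+\Phi(\theta_{t+1}).$$

So $2\Phi(\theta_t)$ increases to a limit $\nu$, and $\|\zeta_{t+1}\|/\|\zeta_t\|\to\nu$. At a cluster point of $\theta_t$, the first inequality is an equality in the Cauchy–Schwarz inequality. Hence $\nu$ is an eigenvalue, and $\zeta$ has rate $-\log\nu$.

*The flow.* The function $\hat\zeta=e^t\zeta$ eventually satisfies

$$\dot{\hat\zeta}=\nabla\Phi(\hat\zeta)+O(\|\eta(0)\|),\qquad \frac d{dt}\|\hat\zeta\|\ge\alpha\|\hat\zeta\|-K\|\eta(0)\|.$$

Either $\|\hat\zeta\|\le2K\|\eta(0)\|/\alpha$ for all large $t$, or $\|\hat\zeta\|$ grows exponentially. In the first case, $(\zeta,\eta)$ eventually vanishes or has rate $1$. In the second case,

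$$\frac d{dt}\Phi(\theta)=\|\nabla\Phi(\theta)-2\Phi(\theta)\theta\|^2+O(\|\hat\zeta\|^{-1}),\qquad \frac d{dt}\log\|\hat\zeta\|=2\Phi(\theta)+O(\|\hat\zeta\|^{-1}),$$

and the errors are integrable. Since $\Phi(\theta)$ is bounded, the squared term is integrable and $2\Phi(\theta)$ converges. Along a sequence of times at which the squared term tends to zero, we see that the limit is an eigenvalue $\nu$. Thus $(\zeta,\eta)$ has rate $1-\nu$.

For both methods, $(\zeta,\eta)$ therefore has a rate in a finite set. By (2.4),

$$v^+=\tfrac12v+O(\|(\zeta,\eta)\|),\qquad y^+=O(\|(\zeta,\eta)\|).$$

Apply Lemma 6.1 to $v$ and, for the flow, once more to $y$. For ADMM, the bound on $y^+$ shows directly that $y$ does not change the rate. Since $\|u\|\asymp\|(\zeta,\eta,v,y)\|$, statement (i) follows, with finitely many possible rates. □

## 7. CONCLUSION

The exponential bounds for the primal-dual dynamical system of [1] cannot in general be refined to an asymptotic rate, even for a strongly convex LASSO started at the origin. Active and inactive coordinates can decay at the same speed while responding to each other with opposite signs. Tied coordinates then supply enough nonlinearity for heteroclinic cycles and chaotic switching. For the classical ADMM and its flow, this is possible on a spectral class exactly when the penalty parameter lies strictly inside the spectral interval.

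Our examples depend on the parameters of the method, and their gap $\overline\sigma-\underline\sigma$ is small, of order $\varepsilon^2$. We have not determined how large the gap can be, nor the exact analogue of Theorem 6.2 for general $p$, $q$ and $\gamma$.
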